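# THE LENGTH OF THE FIRST STAGE IN TWO-STAGE BANDITS

Claude

*Autonomous unpublished manuscript*

In the two-stage bandit of Clayton and Witmer (1988), successes obtained before committing to an arm are discounted by a factor $\beta<1$. We ask how long an optimal first stage can last. Contrary to their truncation theorem, it need not be bounded. We determine the supports of the prior for which truncation fails, and the critical value of $\beta$. For smooth priors we find the asymptotic maximal length as $\beta\to1$. It is governed by an explicit function of the known success rate that has a corner at every rational number. The same function governs the maximal sample size of the binomial Bayes sequential test.

**1. Introduction.** Two arms produce successes and failures. Arm 1 has known success rate $\lambda\in(0,1)$, and arm 2 has an unknown rate $\theta$ with prior $\pi$. Either arm may be pulled during a first stage, whose length $K$ is chosen sequentially and in which a success is worth $\beta$. One arm is then used for all remaining pulls, and a success is worth 1. The total number of pulls, $N$, is independent of the responses and has finite mean.

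Put $\gamma_n=\sum_{i\ge n}P(N\ge i)$. We assume that every $\gamma_n$ is positive and that the discount sequence is *regular* in the sense of Berry and Fristedt (1979). Thus $\rho_n=\gamma_{n+2}/\gamma_{n+1}$ is nonincreasing, with $\rho_0<1$. Let $\rho=\lim\rho_n$.

Clayton and Witmer (1988) showed that the first stage can be confined to arm 2. Their Theorem 3.1 asserts further that the optimal $K$ is bounded whenever $\beta<1$. The argument follows Ray (1965) and looks for a time after which stopping is optimal at *every* history. [See also Sobel (1953) and Mann and Bratcher (1979). The binomial test is treated by Moriguti and Robbins (1962) and Lindley and Barnett (1965).] However, a history matters only if it can be reached without stopping earlier. We ask how long the first stage can actually last.

There are two main results. Theorems 2.1 and 2.2 correct the truncation theorem: it can fail only when $\lambda$ lies in a gap of the support of $\pi$, and then there is an explicit critical value of $\beta$. Theorem 3.1 locates the point of truncation as $\beta\to1$. For a smooth prior and irrational $\lambda$, if a first stage is used at all, its maximal length is asymptotic to $H(\lambda,\rho)/\{(1-\beta)(1-\rho)\lambda\}$, where

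$$H(\lambda,\rho)=\sum_{i=1}^\infty u^{i-1}w^{m_i-i+1}\{(1-w)(m_i\lambda-i)+w\lambda\},\tag{1.1}$$

with $u=\rho\lambda$, $w=\rho(1-\lambda)$ and $m_i=\lceil i/\lambda\rceil$. Rational $\lambda$ is also treated.

Two of our devices have precedents. Ekström and Vaicenavicius (2015) relate the long-run boundaries of a Brownian testing problem to the prior near the threshold, and Ekström and Wang (2021) study posterior concentration along level curves in discrete time. The sequences $\lfloor n\kappa\rfloor$ and $\lceil n\kappa\rceil$ are the mechanical sequences of Morse and Hedlund (1940). Dance and Silander (2015) use such a pair to evaluate threshold policies for a restless bandit.

**2. Truncation of the first stage.** Let $\mu=\mu(\nu)$ be the mean of a posterior $\nu$, and let $g=\max\{\lambda,\mu\}$. After $n$ first-stage pulls, the best remaining utility, divided by $\gamma_{n+1}$, is

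$$v_n(\nu)=\max\{g,C_n(\nu)\},\qquad C_n(\nu)=(1-\rho_n)\beta\mu+\rho_nEv_{n+1}(\nu'),\tag{2.1}$$

where $\nu'$ is the posterior after another pull on arm 2. Write $C$ for $C_n$ when every $\rho_j$ is replaced by $\rho$.

Since $Ev_{n+1}\ge\mu$, the recursion is monotone in the $\rho_j$. Hence $v_n\ge v_{n+1}$ and $C_n\ge C$. For $\beta<1$, a first-stage pull on arm 1 would be worth $(1-\rho_n)\beta\lambda+\rho_nv_{n+1}<v_n$. So no optimal strategy makes such a pull, which justifies its omission from (2.1).

A *rule* $\tau$ consists of a stopping time $K\ge1$ for further pulls on arm 2, together with a final choice of arm. Let $\chi$ indicate that arm 1 is chosen, and put $\Gamma_j=\rho_n\cdots\rho_{n+j-1}$. Then

$$C_n(\nu)-\mu=\max_\tau E_\nu\{-(1-\beta)\theta(1-\Gamma_K)-(\theta-\lambda)\Gamma_K\chi\}.\tag{2.2}$$

Pulls after the $M$th contribute $O(\rho_0^M)$, and there are finitely many rules with $K\le M$. It follows that $C_n(\nu_n)\to C(\nu)$ whenever $n\to\infty$ and $\nu_n\to\nu$ weakly.

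Call a history *open* if $C_n\ge g$, and *strictly open* if $C_n>g$. Let $\overline K$ and $\underline K$ be the largest and smallest values of $\operatorname{ess\,sup}K$ among optimal strategies. Then $\overline K>n$ if and only if some history of length $n$ and positive probability has all its initial segments open. The same holds for $\underline K$ with strictly open segments. We write $S_n$ for the number of successes in $n$ pulls.

EXAMPLE 2.1. Let $\lambda=\frac12$, $\pi\{\frac14\}=\frac23$ and $\pi\{\frac34\}=\frac13$, and let $N$ be geometric with $\rho>\frac{24}{25}$. Along the history success, failure, success, failure, …, the posterior mean alternates between $\frac5{12}$ and $\frac{11}{20}$. The expected values of $g$ after one more pull are $\frac{25}{48}$ and $\frac{47}{80}$, respectively. Since $\frac{25}{48}\rho>\frac12$ and $\frac{47}{80}\rho>\frac{11}{20}$, every initial segment is strictly open. Thus $\underline K=\infty$ for every $\beta$.

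This is the familiar behavior of the sequential probability ratio test [Wald and Wolfowitz (1948)]. The proof in Clayton and Witmer (1988) requires the posterior variance to tend to 0 uniformly over histories, and here it does not. Their conclusion is valid in the following cases.

THEOREM 2.1. *Let $\beta<1$. If $\rho=0$, or $\lambda$ is in the support of $\pi$, or $\pi$ gives no mass to one of $(0,\lambda)$ and $(\lambda,1)$, then $\overline K<\infty$.*

PROOF. Let $\Delta=\min\{E_\nu(\theta-\lambda)^+,E_\nu(\lambda-\theta)^+\}$. Then $Ev_{n+1}\le E_\nu\max\{\lambda,\theta\}=g+\Delta$. By (2.1), an open history satisfies

$$\rho_n\Delta\ge\eta\equiv(1-\rho_0)(1-\beta)\lambda>0.\tag{2.3}$$

This settles the case $\rho=0$.

Suppose $(0,\lambda)$ has no mass. Then $\Delta=0$ after any success. After $n$ failures, either $\Delta=0$ or $\Delta\le(1-\lambda)^n/\pi\{0\}$. So (2.3) fails for large $n$. The case of $(\lambda,1)$ is symmetric.

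Next, every posterior $\nu$ after $n$ pulls satisfies

$$\min\{\nu[0,y-\varepsilon],\ \nu[z+\varepsilon,1]\}\le e^{-n\varepsilon^2/2}/\pi[y,z].\tag{2.4}$$

To see this, suppose the minimum is $\delta>0$. The normalized likelihood $f=d\nu/d\pi$ is at least $\delta$ at some point of each of the two sets. Since $(\log f)''\le-n$, we have $f\ge\delta e^{n\varepsilon^2/2}$ on $[y,z]$, and (2.4) follows.

By (2.3), an open history gives mass at least $\eta/2$ to each of $[0,\lambda-\eta/2]$ and $[\lambda+\eta/2,1]$. If $\lambda$ is in the support, take $[y,z]=[\lambda-\eta/4,\lambda+\eta/4]$ and $\varepsilon=\eta/4$ in (2.4) to bound $n$. □

The remaining case, and Section 3, lead to stationary stopping problems of a common form. A real state $x$ moves to $x+1-\kappa$ after a success and to $x-\kappa$ after a failure, where $0<\kappa<1$. Both outcomes have probabilities bounded away from 0. A best rule exists at each state, and its value is continuous in $x$.

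In these problems each rule $\tau$ has two thresholds $l(\tau),r(\tau)\in[-\infty,\infty]$. Its advantage over choosing arm 1 at once has the sign of $x-l(\tau)$. Its advantage over choosing arm 2 at once has the sign of $r(\tau)-x$. Put

$$l=\inf_\tau l(\tau),\qquad r=\sup_\tau r(\tau).$$

Continuing is then optimal exactly on $[l,r]$, and uniquely optimal on $(l,r)$. If $l<r$, choosing arm 1 is optimal for $x\le l$, and choosing arm 2 is optimal for $x\ge r$.

DEFINITION 2.1. A *$\kappa$-path* is an infinite sequence with increments $1-\kappa$ or $-\kappa$. The *mechanical rules* $\tau^+$ and $\tau^-$ continue as long as $S_n=\lceil n\kappa\rceil$ and $S_n=\lfloor n\kappa\rfloor$, respectively. At the first discrepancy they choose arm 2 if $S_n$ is too large and arm 1 if it is too small. We write $q$ for the denominator of $\kappa$ in lowest terms, with $1/q=0$ when $\kappa$ is irrational.

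LEMMA 2.1. (a) *A closed interval contains a $\kappa$-path if and only if its length is at least $1-1/q$.*

(b) *If $1-1/q\le r-l\le1$, then $l(\tau^+)=l$ and $r(\tau^-)=r$.*

PROOF. Modulo 1, a $\kappa$-path from $x$ is $x-n\kappa$. This sequence takes $q$ equally spaced values or is dense, so the stated length is necessary. The path $x+\lceil n\kappa\rceil-n\kappa$ shows that it is sufficient.

For (b), start $\tau^+$ at $l$. It continues only at states in $[l,l+1-1/q]\subset[l,r]$. It chooses arm 1 only below $l$, and arm 2 only at or above $l+1\ge r$. Thus all its actions are optimal. Its states are bounded and its length has a geometric tail, so it is an optimal rule and ties with arm 1 at $l$. The argument for $\tau^-$ at $r$ is symmetric. □

Outside the cases of Theorem 2.1, $\rho>0$ and $\pi$ has a *gap* $(a,b)$: the support points nearest to $\lambda$ on either side satisfy $0<a<\lambda<b<1$. Put

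$$R=\frac{b(1-a)}{a(1-b)},\qquad \kappa=\frac{\log\{(1-a)/(1-b)\}}{\log R}.$$

For a rule $\tau$, let $D_\theta=1-E_\theta\rho^K$ and $B_\theta=E_\theta(\rho^K\chi)$. Given $\theta$, and with constant discount $\rho$, its advantages over arm 2 and arm 1 are, respectively,

$$L_\theta(\tau)=(\lambda-\theta)B_\theta-(1-\beta)\theta D_\theta,\qquad J_\theta(\tau)=L_\theta(\tau)+\theta-\lambda.$$

These are explicit for the mechanical rules. With $s_n=\lceil n\kappa\rceil$ or $\lfloor n\kappa\rfloor$ and $p_n=\rho^n\theta^{s_n}(1-\theta)^{n-s_n}$,

$$D_\theta=(1-\rho)\sum_{n\ge0}p_n,\qquad B_\theta=\rho(1-\theta)\sum_{n\ge0}(s_{n+1}-s_n)p_n.$$

Define

$$\Lambda(\beta)=\frac{[J_b(\tau^+)]^+\,[L_a(\tau^-)]^+}{|J_a(\tau^+)|\,|L_b(\tau^-)|}.$$

Where it is positive, $\Lambda$ is a ratio of two quadratics in $\beta$.

THEOREM 2.2. *Let $\rho>0$ and $0<a<\lambda<b<1$. The equation $\Lambda(\beta)=R^{1-1/q}$ has a unique root $\beta_c$ in $(-\infty,1)$. For $\beta\in[0,1)$:*

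(a) *If $\beta<\beta_c$, then $\overline K<\infty$ for every prior with gap $(a,b)$.*

(b) *If $\beta\ge\beta_c$, then $\overline K=\infty$ for some prior on $\{a,b\}$.*

(c) *If $\beta>\beta_c$ and $\pi$ has gap $(a,b)$, then $\underline K=\infty$ for some prior with the same support as $\pi$.*

PROOF. Let $\nu_x$ be the prior on $\{a,b\}$ with odds $R^x$ on $b$. Consider constant discount $\rho$, allowing any $\beta<1$ for the moment. The likelihood ratio after $n$ pulls is $R^{S_n-n\kappa}$, so $x$ moves along a $\kappa$-path. The advantages of a rule over arms 1 and 2 are positive multiples of $J_a+R^xJ_b$ and $L_a+R^xL_b$. Since $1-B_\theta\ge D_\theta\ge1-\rho$, every rule has

$$J_a\le-(1-\rho)(\lambda-a),\qquad L_b\le-(1-\rho)(1-\beta)b.\tag{2.5}$$

The problem therefore has the form described above, with

$$R^{-l(\tau)}=[J_b]^+/|J_a|,\qquad R^{r(\tau)}=[L_a]^+/|L_b|.$$

Let $\Phi(\beta)=R^{r-l}$. It is the product of the suprema of these two ratios, so $\Phi\ge\Lambda$. By (2.5), the ratios are locally Lipschitz in $\beta$, uniformly in $\tau$. Hence $\Phi$ is continuous. It vanishes for sufficiently negative $\beta$.

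The function $\Lambda$ is continuous and nondecreasing on $(-\infty,1]$, and strictly increasing where positive. Also,

$$\Lambda(1)=\frac{1-B_b(\tau^+)}{1-B_a(\tau^+)}\cdot\frac{B_a(\tau^-)}{B_b(\tau^-)}>R.$$

Indeed, the likelihood ratio is less than 1 when $\tau^+$ chooses arm 1, and at most $1/R$ when $\tau^-$ does. Thus $\beta_c$ exists and is unique.

If $\beta\ge\beta_c$, then $\Phi\ge\Lambda$ gives $r-l\ge1-1/q$, with strict inequality if $\beta>\beta_c$. Conversely, suppose $r-l\ge1-1/q$ at $\beta$. Some $\beta'\le\beta$ has $\Phi(\beta')=R^{1-1/q}$. Lemma 2.1(b) gives $\Lambda(\beta')=\Phi(\beta')$, so $\beta'=\beta_c$. Hence

$$r-l\ge1-1/q\quad\text{if and only if}\quad\beta\ge\beta_c.\tag{2.6}$$

To prove (a), suppose $\overline K=\infty$ for a prior with gap $(a,b)$. By König's lemma, some infinite sequence of outcomes has all its initial segments open. By (2.3), the corresponding posteriors give mass at least $\eta$ to each of $[0,a]$ and $[b,1]$. Apply (2.4) with $[y,z]=[b,b+\varepsilon]$ and with $[y,z]=[a-\varepsilon,a]$. The masses of $[b+2\varepsilon,1]$ and $[0,a-2\varepsilon]$ tend to 0 for every small $\varepsilon>0$. So every weak limit of the posteriors is some $\nu_x$.

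Choose times $n_i\to\infty$ along which the posterior converges and, for each $j$, the outcome at time $n_i+j$ is eventually constant. The posteriors at times $n_i+j$ then converge to $\nu_{x_j}$, where $(x_j)$ is a $\kappa$-path. Passing to the limit in $C_n\ge g$ shows that this path lies in $[l,r]$. Lemma 2.1(a) and (2.6) give $\beta\ge\beta_c$.

For (b), use the prior $\nu_l$ and the history $S_n=\lceil n\kappa\rceil$. All its states lie in $[l,r]$, so $C_n\ge C\ge g$ throughout.

For (c), choose $x$ with $[x,x+1-1/q]\subset(l,r)$. On this compact interval $C-g$ has a positive lower bound. Use the prior $(1-\varepsilon)\nu_x+\varepsilon\pi$ and the same history as in (b).

The function $\psi(\theta)=\theta^\kappa(1-\theta)^{1-\kappa}$ is unimodal, and $\psi(a)=\psi(b)$. With $m=1/(1-\kappa)$, we have $S_n\ge(n-m)\kappa$ and $n-S_n\ge(n-m)(1-\kappa)$. So the likelihood is at most $\psi(a)^{n-m}$ outside $(a,b)$, while at $a$ and $b$ it is at least $a\psi(a)^n$. The posterior is therefore within $O(\varepsilon)$ in total variation of the posterior from $\nu_x$, uniformly in $n$. Both $C$ and $g$ are Lipschitz in total variation. For small $\varepsilon$, every initial segment is strictly open. □

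For instance, $a=\frac14$, $b=\frac34$, $\lambda=\frac12$ and $\rho=0.9$ give $\beta_c\approx0.545$. Since $\beta_c<1$ always, Theorem 2.1 lists exactly those supports and discount sequences for which truncation holds for all priors and all $\beta<1$.

**3. The point of truncation.** In this section we assume that $\rho>0$ and that $\lambda$ is a limit of support points of $\pi$ from both sides. We also assume that

$$v_0(\pi)>\lambda\quad\text{when }\beta=1.\tag{3.1}$$

This holds if $\mu(\pi)\ge\lambda$. If it fails, then $\overline K=0$ for every $\beta<1$.

Let $\pi_{n,s}$ be the distribution proportional to $\theta^s(1-\theta)^{n-s}\pi(d\theta)$, where $s$ may be real. By Lemma 3.2 below, for all $n$ beyond some $n_0$ there is a unique $t_n\in(0,n)$ with $\mu(\pi_{n,t_n})=\lambda$. Define

$$e_n=\frac{\operatorname{Var}(\pi_{n,t_n})}{\lambda(1-\lambda)},\qquad k_n=\frac{(1-\beta)(1-\rho)\lambda}{e_n},\qquad n(k)=\min\{n\ge n_0:k_n\ge k\}.$$

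From now on $\kappa=\lambda$, so $q$ is the denominator of $\lambda$. We write $H=H(\lambda,\rho)$.

THEOREM 3.1. *There is a constant $H'=H'(\lambda,\rho)$, with $H\le H'\le H+1/(2q)$, such that whenever $0<k'<H$ and $k''>H'$,*

$$n(k')\le\underline K\le\overline K\le n(k'')$$

*for all $\beta<1$ sufficiently close to 1. In particular, $H'=H$ for irrational $\lambda$. If $\lambda$ is rational and $n\lambda-t_n\to\varphi$, then $H$ and $H'$ may both be replaced by the constant $H_\varphi$ of* (3.3).

COROLLARY 3.1. *Suppose that near $\lambda$ the prior has a density that is continuous and positive at $\lambda$. If $\lambda$ is irrational, then*

$$\lim_{\beta\to1}(1-\beta)\underline K=\lim_{\beta\to1}(1-\beta)\overline K=\frac{H(\lambda,\rho)}{(1-\rho)\lambda}.$$

*For rational $\lambda$ and a beta$(a_0,b_0)$ prior, the same holds with $H_\varphi$ in place of $H$, where $\varphi=a_0-\lambda(a_0+b_0)$.*

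The proofs use a limiting problem, in which we allow $0<\rho\le1$ for later use. Observations are independent with success rate $\lambda$, and the state is $x+Z_j$, where $Z_j=S_j-j\lambda$. Each observation costs $k>0$, and time is discounted by $\rho$. Choosing arm 1 in state $x$ pays $-x$, and choosing arm 2 pays 0. For a rule $\tau$, put

$$B=E(\rho^K\chi),\qquad G=-E(\rho^KZ_K\chi),\qquad W=E\sum_{j=0}^{K-1}\rho^j.$$

When $\rho=1$ we require $EK<\infty$. The value of continuing is

$$F(x,k)=\max_\tau\,(G-xB-kW).$$

The maximum is attained, and the usual optimality equation holds. [For $\rho=1$ this is standard because $E\sup_j(|Z_j|-kj/2)<\infty$; see Chow, Robbins and Siegmund (1971).] The function $F$ is finite and convex, hence continuous. The problem has the form of Section 2, with

$$l(\tau)=\frac{kW-G}{1-B},\qquad r(\tau)=\frac{G-kW}{B}.$$

A zero denominator forces $G=0$, and gives $l(\tau)=\infty$ or $r(\tau)=-\infty$.

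LEMMA 3.1. *The functions $r(k)$ and $-l(k)$ are continuous, and each decreases at rate at least 1. The width $r(k)-l(k)$ tends to $\infty$ as $k\to0$, and it equals 1 exactly when $k=H(\lambda,\rho)$.*

PROOF. Summing the expected increments of $\rho^jZ_j^2$ gives $E(\rho^KZ_K^2)\le W/4$. Hence $G\le(BW)^{1/2}/2$, and so $G-kW\le B/(16k)$. This bounds $r(k)$ above, and also $-l(k)$ when $\rho<1$. When $\rho=1$, we have $G=E\{Z_K(1-\chi)\}$, and the same argument applies with $1-B$ in place of $B$.

Thus $r$ and $-l$ are finite suprema of affine functions of $k$ with slopes at most $-1$. This proves the first assertion. The rule that takes $j$ observations and chooses arm 1 only if all are failures has $G=j\lambda B>0$. Since $j$ is arbitrary, the width tends to $\infty$ as $k\to0$.

There is therefore a unique $k$ with $r-l=1$. For this $k$, let $V(x)=\max\{-x,0,F(x,k)\}$, so that

$$F(x,k)=-k+uV(x+1-\lambda)+wV(x-\lambda).$$

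A failure at $r$ and a success at $l$ lead to the same state $z$. Indifference at these two endpoints reads

$$0=-k+wV(z),\qquad -l=-k+uV(z)+w(\lambda-l).$$

Eliminating $V(z)$ and using $-l=1-r$ gives

$$(1-w)(1-r)=k(u-w)/w+w\lambda.\tag{3.2}$$

Now let $B$, $G$ and $W$ refer to $\tau^-$. By Lemma 2.1(b), $kW=G-rB$. Here $W=\sum p_n$, with $p_n=u^{\lfloor n\lambda\rfloor}w^{n-\lfloor n\lambda\rfloor}$. If $\lfloor(n+1)\lambda\rfloor>\lfloor n\lambda\rfloor$, then $p_{n+1}=up_n$ and the index $n$ contributes $wp_n$ to $B$. Otherwise $p_{n+1}=wp_n$ and it contributes nothing. Summation gives

$$(1-w)W=1+(u-w)B/w.$$

Multiply $kW=(G-B)+(1-r)B$ by $1-w$, and substitute this identity and (3.2). The terms $kB(u-w)/w$ cancel, leaving

$$k=(1-w)(G-B)+w\lambda B.$$

Finally, $\tau^-$ chooses arm 1 only at the times $m_i$, with $i-1$ successes. The discounted probability of this event is $u^{i-1}w^{m_i-i+1}$, and on it $-Z_K=m_i\lambda-i+1$. This yields (1.1). □

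Define $H'$ by $r(H')-l(H')=1-1/q$. By Lemma 3.1, $H\le H'\le H+1/(2q)$. For rational $\lambda$, define

$$H_\varphi=\sup\{k:(l(k),r(k))\text{ contains at least }q\text{ points of }\varphi+q^{-1}\mathbb Z\}.\tag{3.3}$$

Then $H\le H_\varphi\le H'$. By strict monotonicity of $l$ and $r$, if $k>H_\varphi$ then even the closed interval $[l(k),r(k)]$ contains fewer than $q$ such points.

LEMMA 3.2. *The number $t_n$ exists and is unique for large $n$, and $t_{n+1}-t_n\to\lambda$, $e_n\to0$ and $e_{n+1}/e_n\to1$. With $x=s-t_n$ and $\mu=\mu(\pi_{n,s})$,*

$$\frac{\mu-\lambda}{e_n}=x+o(1),\qquad\frac{C_n(\pi_{n,s})-\mu}{e_n}=F(x,k_n)+o(1)\tag{3.4}$$

*as $n\to\infty$, uniformly over $s$ and $\beta$ for which $x$ and $k_n$ are bounded.*

PROOF. The mean of $\pi_{n,s}$ is continuous and strictly increasing in $s\in(0,n)$. Suppose $s/n$ tends to a support point $y\in(0,1)$. The log likelihood, divided by $n$, converges locally uniformly to $y\log\theta+(1-y)\log(1-\theta)$, which has a strict maximum at $y$. Since the likelihood is unimodal, the posterior mass outside any neighborhood of $y$ is exponentially small. Taking $y$ close to $\lambda$ on either side shows that $t_n$ exists and that $t_n/n\to\lambda$.

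Taking $y=\lambda$ now gives $e_n\to0$. On the other hand, fix $\delta>0$. A small neighborhood of a support point close to, but different from, $\lambda$ has $\pi_{n,t_n}$-mass at least $\exp(-\delta n)$ for large $n$. Hence $e_n=\exp\{-o(n)\}$, and exponentially small terms are $o(e_n)$.

For bounded $i$ and $j$, the density of $\pi_{n+j,t_n+i}$ with respect to $\pi_{n,t_n}$ is proportional to

$$h(\theta)=\Big(\frac\theta\lambda\Big)^i\Big(\frac{1-\theta}{1-\lambda}\Big)^{j-i}=1+\frac{(i-j\lambda)(\theta-\lambda)}{\lambda(1-\lambda)}+O\{(\theta-\lambda)^2\}.$$

The expansion holds near $\lambda$, and the integral of $h$ outside any neighborhood of $\lambda$ is again exponentially small. Integrating $h$, $(\theta-\lambda)h$ and $(\theta-\lambda)^2h$ gives, uniformly,

$$\mu(\pi_{n+j,t_n+i})=\lambda+e_n\{i-j\lambda+o(1)\},\qquad\operatorname{Var}(\pi_{n+j,t_n+i})\sim\lambda(1-\lambda)e_n.\tag{3.5}$$

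The cases $j=0$ and $j=1$ prove everything except the second part of (3.4).

Let $\mu_j$ be the posterior mean after $j$ further pulls. By (2.2), the advantage of a rule over arm 2, divided by $e_n$, is

$$-k_n\frac{E\{\theta(1-\Gamma_K)\}}{\lambda(1-\rho)}-E\Big\{\Gamma_K\,\frac{\mu_K-\lambda}{e_n}\,\chi\Big\}.$$

The first term is $-k_nW+o(1)$, uniformly over rules. For each fixed $M$, (3.5) shows that the part of the second term with $K\le M$ converges uniformly to the corresponding part of $G-xB$.

To control the rest, note that $E|\mu_{j+1}-\mu_j|$ is twice the expected posterior variance after $j$ pulls. This is at most $2\operatorname{Var}(\pi_{n,s})=O(e_n)$. So the part with $K>M$ is $O(\sum_{j>M}j\rho_0^j)$, as it also is in the limiting problem. Let $M\to\infty$ and maximize over rules. □

PROOF OF THEOREM 3.1. We first note that, for integer $s$,

$$C_n(\pi_{n,s})\text{ is nondecreasing in }s,\qquad C_n(\pi_{n,s})-\mu(\pi_{n,s})\text{ is nonincreasing in }s.\tag{3.6}$$

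Both follow by value iteration, the second from

$$C_n-\mu=-(1-\rho_n)(1-\beta)\mu+\rho_nE\{v_{n+1}(\nu')-\mu(\nu')\}.$$

The induction uses only that $\mu(\pi_{n,s})$ is nondecreasing, and that any weighted averages of $f(s)$ and $f(s+1)$ are monotone in $s$ when $f$ is.

*Upper bound.* Fix $k$ strictly between $H'$ (or $H_\varphi$) and $k''$. Write $l=l(k)$, $r=r(k)$ and $m=n(k)$. As $\beta\to1$, Lemma 3.2 gives $m\to\infty$ and $k_{m+j}\to k$ for each fixed $j$. Hence $n(k'')-m\to\infty$.

Suppose $\overline K>n(k'')$ along a sequence $\beta\to1$. For each such $\beta$, take a history of length $n(k'')$ with all initial segments open, and put $x_j=S_{m+j}-t_{m+j}$.

We have $F(x,k)<-x$ on $[l-2,l-1]$ and $F(x,k)<0$ on $[r+1,r+2]$. Each of these intervals contains $s-t_{m+j}$ for some integer $s$. By (3.4), eventually $C_{m+j}<\lambda$ at the first such $s$ and $C_{m+j}<\mu$ at the second. By (3.6), $x_j$ is therefore bounded for each $j$.

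Pass to a subsequence along which every $x_j$ converges. By Lemma 3.2, the limits form a $\lambda$-path on which $F(x,k)\ge\max\{-x,0\}$. So this path lies in $[l,r]$. If $k>H'$, this contradicts Lemma 2.1(a). If $\lambda$ is rational and $n\lambda-t_n\to\varphi$, the path takes at least $q$ values in $\varphi+q^{-1}\mathbb Z$, which contradicts $k>H_\varphi$.

*Lower bound.* Let $k'<H$ (or $k'<H_\varphi$). Then $l(k')<r(k')$. This forces $r(k')>0$, because $0=F(r,k')>-r$ at $r=r(k')$.

Choose a compact interval $I\subset(l(k'),r(k'))$, with $\max I>0$, that meets $\mathbb Z-t_n$ for all large $n$. In the first case, take $I$ of length at least 1. In the second, let its interior contain $q$ consecutive points of $\varphi+q^{-1}\mathbb Z$.

On $I$, the difference $F(x,k)-\max\{-x,0\}$ has a positive lower bound valid for all $k\le k'$. By (3.4), there is an $n_1$, independent of $\beta$, such that a history is strictly open whenever $n_1\le n<n(k')$ and $S_n-t_n\in I$. Increase $n_1$ so that, for $n\ge n_1$, $I$ meets $\mathbb Z-t_n$, $0<t_{n+1}-t_n<1$ and $n-t_n>\max I$.

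Construct a history that begins with $n_1$ successes and continues with failures until $S_n-t_n\le\max I$. The two possible successors of a state $x$ are the adjacent points of $\mathbb Z-t_{n+1}$ on either side of $x$. Since $I$ meets this set, the history cannot jump over $I$, and once in $I$ it can be extended to stay there forever.

Only finitely many initial segments precede the entry into $I$, and they do not depend on $\beta$. By continuity, it suffices to show that they are strictly open when $\beta=1$.

When $\beta=1$, every history has $C_n>\mu$: take a large fixed sample, and choose arm 1 only if it consists entirely of failures. This settles the segments of length at least $n_1$, since they have $S_n>t_n$ and hence $\mu>\lambda$.

For the initial successes we need $C_n(\pi_{n,n})>\lambda$, which holds at $n=0$ by (3.1). If it failed at $n+1$, then (3.6) would give $v_{n+1}=\lambda$ at both successors of $\pi_{n,n}$. It would follow that $C_n(\pi_{n,n})\le\lambda$. So it holds for all $n$ by induction. Hence $\underline K\ge n(k')$ for $\beta$ close to 1. □

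PROOF OF COROLLARY 3.1. Apart from exponentially small mass, $\pi_{n,t_n}$ is the beta$(t_n+1,n-t_n+1)$ distribution reweighted by a factor arbitrarily close to 1. Thus $ne_n\to1$, and $n(k)\sim k/\{(1-\beta)(1-\rho)\lambda\}$. For a beta prior, $t_n=\lambda(n+a_0+b_0)-a_0$. Now apply Theorem 3.1. □

EXAMPLE 3.1. Let $\pi$ be uniform and $\lambda=\frac12$, so that $\varphi=0$. Take $k=\rho^2/\{4(2+\rho)\}$. On $\frac12\mathbb Z$, the optimality equation is solved by $V(0)=2k/\rho$ and $V(x)=\max\{-x,0\}$ elsewhere, with indifference at $x=\frac12$. Hence $H_0=k$, and

$$(1-\beta)\overline K\to\frac{\rho^2}{2(1-\rho)(2+\rho)}.$$

At $x=0$, a single further pull remains profitable until $k_n$ reaches about $\rho/4$. So any bound that requires stopping at every history is too large by an asymptotic factor of at least $(2+\rho)/\rho>3$.

Note also that $H(\frac12,\rho)=\rho H_0/(2-\rho)<H_0$. Since $H$ is continuous by the next theorem, the limit of $(1-\beta)\overline K$ is discontinuous in $\lambda$ at $\frac12$.

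**4. Additional properties of the constant.**

THEOREM 4.1. *For $0<\rho\le1$, the function $H(\cdot,\rho)$ is locally Lipschitz on $(0,1)$ and is differentiable exactly at the irrationals. At $\lambda=p/q$ in lowest terms, its right derivative exceeds its left derivative by*

$$q(1-w)^2\,\frac wu\,\frac{\xi}{(1-\xi)^2},\qquad \xi=u^pw^{q-p}.$$

PROOF. Let $P_{i,m}(\lambda)$ be the polynomial obtained from the $i$th term of (1.1) by replacing $m_i$ with $m$. Direct calculation gives

$$P_{i,m}-P_{i,m+1}=u^{i-1}w^{m-i+1}(1-w)^2(m\lambda-i).$$

The $i$th term changes from $P_{i,m+1}$ to $P_{i,m}$ as $\lambda$ increases through $i/m$. It is therefore continuous there, and its derivative jumps by $m(1-w)^2u^{i-1}w^{m-i+1}$.

On a compact subinterval of $(0,1)$, the $i$th term has Lipschitz constant $O(i\zeta^i)$ for some $\zeta<1$. So one-sided derivatives may be taken term by term. At an irrational no term has a jump. At $p/q$, sum the jumps over $(i,m)=(jp,jq)$, $j\ge1$. □

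The case $\rho=1$ answers the corresponding question for the binomial sequential test. The symmetric problem with $\lambda=\frac12$ is that of Moriguti and Robbins (1962), and we claim no novelty for that case. We know of no earlier formula for general $\lambda$.

THEOREM 4.2. *Consider testing $\theta\le\lambda$ against $\theta>\lambda$, with a beta$(a_0,b_0)$ prior, cost $c$ per observation and loss $|\theta-\lambda|$ for a wrong decision. As $c\to0$, the maximal sample size of every Bayes test is asymptotic to $H(\lambda,1)/c$ if $\lambda$ is irrational. If $\lambda$ is rational, it is asymptotic to $H_\varphi/c$, with $\rho=1$ and $\varphi=a_0-\lambda(a_0+b_0)$.*

PROOF. Identify the two decisions with arms 1 and 2, and redefine $e_n=1/(n+a_0+b_0)$ and $k_n=c/e_n$. The advantage of a rule over choosing arm 2 at once, divided by $e_n$, is $-k_nEK-E(X_K\chi)$. Here $X_j=(\mu_j-\lambda)/e_n$ is a martingale that starts at $x=s-t_n$ and has increments bounded by 1.

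We may assume that final decisions are made optimally. Let $k_n$ range over a compact subset of $(0,\infty)$. Since $E|X_K-x|\le(EK)^{1/2}$, the rules that do at least as well as $K=1$ have uniformly bounded $EK$. For such rules,

$$E|X_K-X_{K\wedge M}|\le\{P(K>M)EK\}^{1/2}\le EK/\sqrt M.$$

The same estimates hold for $x+Z_j$. So in both problems, restricting to $K\le M$ loses $O(M^{-1/2})$. For bounded rules convergence is immediate. Thus (3.4) holds, with $\rho=1$, for bounded $x$ and such $k_n$.

The proof of Theorem 3.1 now applies, and (3.6) is obtained in the same way. In the lower bound, values $k_n<k'$ are covered because lowering the cost favors continuing. Each of the finitely many initial histories is strictly open for small $c$, since a sufficiently large fixed sample can put the posterior mean on either side of $\lambda$. □

**5. Discussion.** The explanation of these results is the same throughout. The continuation region is a corridor in the $(n,S_n)$ plane. Sampling must end when the corridor becomes too narrow to contain a lattice path, which happens before it becomes empty. At the critical width a mechanical rule is optimal, and this is why the constants can be computed.

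In a clinical trial, a gap corresponds to a prior belief that the new treatment is either appreciably better or appreciably worse than the standard. By Theorem 2.2, discounting the patients in the trial does not then guarantee a bounded trial. For smooth priors the trial is bounded, and Corollary 3.1 gives the number of patients for which provision must be made.

Some cases are left open. When $\beta\ge\beta_c$, a particular prior may still be truncated because sampling ends in the first few pulls, and we have not classified individual priors. Theorem 3.1 does not cover a value of $\lambda$ that is isolated in the support from one or both sides. For rational $\lambda$, it gives only the bounds $H$ and $H'$ when $n\lambda-t_n$ does not converge.
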